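\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Adv}{Adv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\JSP}{J_{\mathrm{SP}}}

\title{A Short Proof that High Entropy Regularization\\ Prevents Symmetry-Breaking in Dec-POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Forkel, Ruhdorfer, Beukman, Bulling and Foerster: once the entropy coefficient exceeds a threshold, the regularized tabular softmax policy gradient of a Dec-POMDP has a single zero, the policy at this zero respects every symmetry, and the flow converges to it from all initial logits. The original argument has a local stage, built on the implicit function theorem, and a global stage, which is an induction over time steps. We obtain the zero from Banach's fixed point theorem, and convergence from one inequality that holds everywhere: the logit that is furthest below its value at the zero must increase. The proof yields an explicit threshold and exponential convergence. The same inequality also gives almost sure convergence of stochastic gradient ascent with bounded variance above the threshold, which those authors left open.
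\end{abstract}

\section{Introduction}

Cooperative agents that are trained together can come to rely on arbitrary conventions, which agents from another training run need not share. Suppose, for instance, that two agents act once and are both paid according to
\begin{equation} \label{eq:payoff}
    \begin{bmatrix} 1 & 0 \\ 0 & 1 \end{bmatrix}.
\end{equation}
One run of \textit{self-play} (SP) may settle on the first action and another on the second. Each run earns $1$, but in \textit{cross-play}, where the agents come from different runs, the return is $0$. Both runs have broken the symmetry between the two actions \cite{hu2020}.

Forkel et al.\ \cite{forkel2025} proved that a large entropy bonus rules this out for the tabular softmax policy gradient flow in every decentralized partially observable Markov decision process (Dec-POMDP). All runs then have the same limit, and this limit breaks no symmetry. The result does not follow from concavity, because the vector field is in general not a gradient. Moreover, each history is updated at a speed proportional to its probability, which can be arbitrarily small.

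The proof in \cite{forkel2025}, the only one we know of, has four parts. A Jacobian computation and the implicit function theorem produce a zero near the uniform policy. A quadratic Lyapunov function shows that this zero is locally attracting. A lemma on a non-autonomous ODE, applied by induction over time steps, brings each trajectory into the local region. Finally, the chain rule shows that the vector field commutes with the symmetries.

\paragraph{Our main contribution:} We prove the full theorem from two elementary estimates. The first says that the local $Q$-values are globally Lipschitz in the logits. It makes the zeros of the vector field the fixed points of a contraction, which gives existence and uniqueness, and equivariance follows by relabeling trajectories. The second says that the largest amount by which a logit falls short of its value at the zero is a global Lyapunov function. We need no linearization of the vector field, no implicit function theorem, no matching of a local and a global regime, and no induction over time steps. The threshold, which is implicit in \cite{forkel2025}, becomes a closed formula.

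\paragraph{A further consequence:} An earlier version of \cite{forkel2025} also asserted almost sure convergence for discrete steps and noisy gradients. Its authors withdrew this because of an error in their Lyapunov function, and now state it as a conjecture. Our second estimate proves it for noise of bounded variance, which covers REINFORCE. The main proof does not depend on this addition.

\section{Background}

The setting is that of \cite{forkel2025}.

\paragraph{Dec-POMDPs:} All sets in the following definition are finite and nonempty.

\begin{definition}
A Dec-POMDP has $n$ agents, a horizon $T \geq 1$, a discount factor $\gamma \in (0,1]$, and a set of states $\mathcal{S}$ with an initial distribution $b_0$. In state $s$, agent $i$ observes $o^i = \mathcal{U}^i(s) \in \mathcal{O}^i$ and picks an action from $\A^i(o^i) \subseteq \A^i$. A joint action $a \in \A(s) := \prod_i \A^i(\mathcal{U}^i(s))$ leads to $s'$ with probability $\mathcal{T}(s' | s, a)$, and the team then receives $\mathcal{R}(s', s, a) \in \mathbb{R}$. Under a joint policy $\pi = (\pi^1, \dots, \pi^n)$, agent $i$ draws $a_t^i$ from $\pi^i(\cdot | \tau_t^i)$, where $\tau_t^i = (o_0^i, a_0^i, \dots, a_{t-1}^i, o_t^i)$. A trajectory $\tau = (s_0, a_0, \dots, a_{T-1}, s_T)$ therefore has probability
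\begin{equation} \label{eq:trajectory}
    p_\pi(\tau) = b_0(s_0) \prod_{t=0}^{T-1} \Big( \mathcal{T}(s_{t+1} | s_t, a_t) \prod_{i=1}^n \pi^i(a_t^i | \tau_t^i) \Big).
\end{equation}
Its return from time $t$ is $G_t := \sum_{t'=t}^{T-1} \gamma^{t'-t} \mathcal{R}(s_{t'+1}, s_{t'}, a_{t'})$, and $\JSP(\pi) := \E_\pi[G_0]$.
\end{definition}

\paragraph{Symmetries:} A symmetry is a relabeling that leaves the model unchanged.

\begin{definition}[\cite{hu2020, forkel2025}] \label{def:symmetry}
A symmetry consists of permutations of $\mathcal{S}$, of each $\A^i$ and of each $\mathcal{O}^i$, all written $\phi$ and applied to tuples entry by entry, such that for all $i$, $s$, $s'$ and $a \in \A(s)$,
\begin{gather*}
    b_0(\phi s) = b_0(s), \qquad \mathcal{U}^i(\phi s) = \phi\, \mathcal{U}^i(s), \qquad \A(\phi s) = \phi \A(s), \\
    \mathcal{T}(\phi s' | \phi s, \phi a) = \mathcal{T}(s' | s, a), \qquad \mathcal{R}(\phi s', \phi s, \phi a) = \mathcal{R}(s', s, a).
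\end{gather*}
It acts on joint policies by $\phi(\pi)^i(\phi a^i | \phi \tau_t^i) := \pi^i(a^i | \tau_t^i)$. A joint policy fixed by every symmetry is called symmetry-equivariant.
\end{definition}

\paragraph{Entropy Regularized Policy Gradients:} Let $\Ent$ denote Shannon entropy. For a parametrized policy $\pi_\theta$ and a coefficient $\alpha > 0$, the vector field studied in \cite{forkel2025} is
\begin{align}
    \nabla_\theta^\alpha \JSP(\pi_\theta) &:= \nabla_\theta \JSP(\pi_\theta) + \alpha\, \E_{\pi_\theta} \Big[ \sum_{t=0}^{T-1} \gamma^t \sum_{i=1}^n \nabla_\theta \Ent(\pi_\theta^i(\cdot | \tau_t^i)) \Big] \nonumber \\
    &\phantom{:}= \E_{\pi_\theta} \Big[ \sum_{t=0}^{T-1} \gamma^t \sum_{i=1}^n \Big( G_t \nabla_\theta \log \pi_\theta^i(a_t^i | \tau_t^i) + \alpha \nabla_\theta \Ent(\pi_\theta^i(\cdot | \tau_t^i)) \Big) \Big]. \label{eq:reinforce}
\end{align}
The sum of the local entropies is the entropy of the joint action. The second line is the usual likelihood ratio formula \cite{williams1992}: we have $\nabla_\theta \JSP = \E[G_0 \nabla_\theta \log p_{\pi_\theta}(\tau)]$, and rewards collected before an action drop out because its score has conditional mean zero.

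\section{Why one Lyapunov function is enough} \label{sec:main}

By a \textit{history} we mean a pair $h = (i, \tau_t^i)$ with $t < T$ that has positive probability under the uniform policy. We write $t(h)$ for its time and $\A_h$ for its set of legal actions. Vectors are indexed by the pairs $(h,a)$ with $a \in \A_h$. Products and inequalities of vectors are entrywise, and a scalar stands for a constant vector where needed. The tabular softmax policy and the space of centered logits are
\[
    \pi_\theta(a | h) := \frac{e^{\theta(h,a)}}{\sum_{b \in \A_h} e^{\theta(h,b)}}, \qquad
    \Theta := \Big\{ \theta : \sum_{a \in \A_h} \theta(h,a) = 0 \text{ for all } h \Big\}.
\]
We abbreviate $F(\theta) := \nabla_\theta^\alpha \JSP(\pi_\theta)$, $p_\theta := p_{\pi_\theta}$ and $\E_\theta := \E_{\pi_\theta}$. With $p_\theta(h) > 0$ the probability of reaching $h$, and $v$ any vector, put
\begin{gather*}
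    Q_\theta(h,a) := \E_\theta[G_{t(h)} \,|\, h, a], \qquad w_\theta(h,a) := \gamma^{t(h)} p_\theta(h)\, \pi_\theta(a | h) \in (0,1], \\
    (\Adv_\theta v)(h,a) := v(h,a) - \sum_{b} \pi_\theta(b | h)\, v(h,b).
\end{gather*}
These are all smooth in $\theta$. Since $\sum_b \nabla_\theta \pi_\theta(b | h) = 0$, the gradient of $\Ent(\pi_\theta(\cdot | h))$ equals $-\sum_b \theta(h,b) \nabla_\theta \pi_\theta(b | h)$. Grouping the terms of (\ref{eq:reinforce}) by history, as in \cite{forkel2025}, and using $\partial \pi_\theta(b|h) / \partial \theta(h,a) = \pi_\theta(a|h)(\mathbf{1}_{a=b} - \pi_\theta(b|h))$, we get
\begin{equation} \label{eq:field}
    F(\theta) = \sum_{h,b} \gamma^{t(h)} p_\theta(h)\, (Q_\theta - \alpha \theta)(h,b)\, \nabla_\theta \pi_\theta(b | h) = w_\theta \cdot \Adv_\theta (Q_\theta - \alpha \theta).
\end{equation}
In particular $F$ takes values in $\Theta$, and it vanishes exactly when $Q_\theta - \alpha\theta$ is constant at each history. So if $\bar{Q}_\theta \in \Theta$ denotes $Q_\theta$ minus its unweighted mean at each history, then for $\theta \in \Theta$,
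\begin{equation} \label{eq:fixed point}
    F(\theta) = 0 \iff \theta = \bar{Q}_\theta / \alpha.
\end{equation}

For large $\alpha$ the map $\theta \mapsto \bar{Q}_\theta/\alpha$ turns out to be a contraction, with a fixed point $\theta^\alpha$. The remaining question is how to measure the error $\theta - \theta^\alpha$. By (\ref{eq:field}), the entropy term pulls each entry of the error towards the $\pi_\theta$-mean of the error at its history. The largest entry may feel almost no pull, since $\pi_\theta$ may concentrate on it. The smallest entry always lies well below the mean, since $\pi_\theta$ shifts weight away from it. We therefore track only the smallest entry, through
\begin{equation} \label{eq:V}
    V(\theta) := \max_{h,a} \big( \theta^\alpha(h,a) - \theta(h,a) \big).
\end{equation}
Because the logits are centered, $V$ controls all the other entries too. Appendix \ref{appendix:proof} turns this into a proof of the following result. It is Theorem 3.1 of \cite{forkel2025}, with the value of $\alpha'$ and the exponential rate added.

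\begin{theorem} \label{thm:main}
Given a Dec-POMDP, let $K := \max_h |\A_h|$ and $\Delta := T(\max \mathcal{R} - \min \mathcal{R})$, and suppose that
\[
    \alpha > \alpha' := 2e\, nTK\Delta.
\]
Then $F(\theta) = \nabla_\theta^\alpha \JSP(\pi_\theta)$ has exactly one zero $\theta^\alpha$ in $\Theta$, and $\pi_{\theta^\alpha}$ is symmetry-equivariant. For every $\theta_0 \in \Theta$, the solution of $\frac{\mathrm{d}\theta_x}{\mathrm{d}x} = F(\theta_x)$ exists for all $x \geq 0$ and converges to $\theta^\alpha$ exponentially fast as $x \to \infty$.
\end{theorem}

\paragraph{Discrete steps and noisy gradients:} The same threshold works for stochastic gradient ascent, as we show in Appendix \ref{appendix:stochastic}.

\begin{theorem} \label{thm:stochastic}
Let $\alpha > \alpha'$, $\theta_0 \in \Theta$ and $\theta_{k+1} = \theta_k + \eta_k (F(\theta_k) + \xi_k)$. Suppose that the $\eta_k > 0$ are deterministic with $\sum_k \eta_k = \infty$ and $\sum_k \eta_k^2 < \infty$, and that $(\xi_k)$ is a $\Theta$-valued martingale difference sequence with $\sup_k \E \|\xi_k\|_2^2 < \infty$. Then $\theta_k \to \theta^\alpha$ almost surely.
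\end{theorem}

The assumption on the noise holds for REINFORCE, which evaluates the bracket in (\ref{eq:reinforce}) on a fresh trajectory. Indeed, the scores and the entropy gradients of a softmax lie in $\Theta$ and are bounded uniformly in $\theta$.

\paragraph{Limitation: The threshold is not sharp:} In the game (\ref{eq:payoff}), let $y_i$ be the difference of the two logits of agent $i$. Then (\ref{eq:fixed point}) reads $\alpha y_1 = \tanh(y_2/2)$ and $\alpha y_2 = \tanh(y_1/2)$. The solution is unique already for $\alpha \geq 1/2$, whereas $\alpha' = 8e$.

\section{Related Work}

The closest work is \cite{forkel2025}, from which we take the formula (\ref{eq:field}) and the idea of deducing equivariance from uniqueness. Their Lemma A.1 is also the starting point for our Lyapunov function. It uses $\sum_a \pi_\theta(a)\theta(a) \geq 0$ to show that very negative centered logits increase, and so that trajectories enter a box around $0$. Our observation is that if logits are measured from $\theta^\alpha$ instead of $0$, and $Q_\theta$ is known to be Lipschitz instead of only bounded, then this mechanism gives convergence on its own.

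For $\gamma = 1$, the solutions of (\ref{eq:fixed point}) are the logit agent quantal response equilibria of \cite{mckelvey1998}. Proving uniqueness of logit equilibria at high temperature by contraction is classical \cite{mckelvey1995}, and \cite{wang2026} gives sharp constants for affine payoffs. Global convergence under entropy regularization is known for logit adjustment dynamics at high temperature \cite{wang2026}, for $Q$-learning dynamics with enough exploration \cite{hussain2023}, for softmax policy gradient in single-agent MDPs \cite{mei2020}, and for networked problems with a dominant entropy term whose state weights are fixed \cite{zhang2026}. These dynamics differ from (\ref{eq:field}), and the last two ascend an objective function.

Our other tools are standard. Lyapunov functions given by a maximum over coordinates are familiar from asynchronous and continuous-time fixed point computation \cite{bertsekas1989, borkar1997}. The monotonicity of the softmax, which we verify in one line, is discussed in \cite{gao2017}. Adding the future noise to the iterate, as we do in Appendix \ref{appendix:stochastic}, is a common device in stochastic approximation \cite{kushner2003}.

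\section{Conclusion}

The theorem of Forkel et al.\ follows from a Lipschitz bound on the $Q$-values and a lower bound on the velocity of the logit that lags furthest behind. The convergence argument for the flow uses only that the weights $w_\theta$ are continuous and positive, which is why all time steps can be treated at once. Below the threshold our method gives no information, and we do not address the wider conjecture of \cite{forkel2025} that stochastic gradient ascent converges to some limit for every $\alpha > 0$.

\begin{thebibliography}{99}

\bibitem{bertsekas1989} D.~P. Bertsekas and J.~N. Tsitsiklis. \textit{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{borkar1997} V.~S. Borkar and K.~Soumyanatha. An analog scheme for fixed point computation, Part I: Theory. \textit{IEEE Transactions on Circuits and Systems I}, 44(4), 1997.

\bibitem{forkel2025} J.~Forkel, C.~Ruhdorfer, M.~Beukman, A.~Bulling, and J.~Foerster. High entropy regularization leads to symmetry-equivariant policies in Dec-POMDPs. arXiv:2511.22581, 2025. We refer to the revised version containing the section ``Errata''.

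\bibitem{gao2017} B.~Gao and L.~Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.

\bibitem{hu2020} H.~Hu, A.~Lerer, A.~Peysakhovich, and J.~Foerster. ``Other-Play'' for zero-shot coordination. In \textit{ICML}, 2020.

\bibitem{hussain2023} A.~A. Hussain, F.~Belardinelli, and G.~Piliouras. Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619, 2023.

\bibitem{kushner2003} H.~J. Kushner and G.~G. Yin. \textit{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem{mckelvey1995} R.~D. McKelvey and T.~R. Palfrey. Quantal response equilibria for normal form games. \textit{Games and Economic Behavior}, 10:6--38, 1995.

\bibitem{mckelvey1998} R.~D. McKelvey and T.~R. Palfrey. Quantal response equilibria for extensive form games. \textit{Experimental Economics}, 1:9--41, 1998.

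\bibitem{mei2020} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \textit{ICML}, 2020.

\bibitem{wang2026} T.~Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

\bibitem{williams1992} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \textit{Machine Learning}, 8:229--256, 1992.

\bibitem{zhang2026} Y.~Zhang, Y.~Murthy, L.~Shi, and A.~Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}} \label{appendix:proof}

The proof rests on two lemmas. We put $L := 2nT\Delta$, so that $\alpha' = eKL \geq L \geq \Delta$, and we measure vectors by
\[
    \|v\| := \max_h \max_{a,b \in \A_h} \big( v(h,a) - v(h,b) \big).
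\]
This seminorm is a norm on $\Theta$, is unchanged by centering, and satisfies $|\Adv_\theta v| \leq \|v\|$.

\begin{lemma} \label{lemma:lipschitz}
For all $\theta, \theta' \in \Theta$ we have $\|Q_\theta\| \leq \Delta$ and $\|Q_\theta - Q_{\theta'}\| \leq L \|\theta - \theta'\|$.
\end{lemma}

\begin{proof}
The values of $G_{t(h)}$, and hence their averages $Q_\theta(h,a)$, lie in an interval of length $\Delta$. This gives the first bound. Let $\partial_v$ be the derivative in $\theta$ along a vector $v$. We have $\partial_v \log \pi_\theta(a|h) = (\Adv_\theta v)(h,a)$, and (\ref{eq:trajectory}) contains $nT$ policy factors, so $|\partial_v \log p_\theta(\tau)| \leq nT\|v\|$ for every possible trajectory $\tau$. Now $Q_\theta(h,a) = \sum_\tau p_\theta(\tau) G_{t(h)} / \sum_\tau p_\theta(\tau)$, where both sums run over the possible trajectories through $(h,a)$. By the quotient rule,
\[
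    |\partial_v Q_\theta(h,a)| = \Big| \E_\theta \Big[ \big( G_{t(h)} - Q_\theta(h,a) \big)\, \partial_v \log p_\theta(\tau) \,\Big|\, h, a \Big] \Big| \leq nT\Delta \|v\|.
\]
So each entry of $Q_\theta - Q_{\theta'}$ has absolute value at most $nT\Delta\|\theta - \theta'\|$, and two entries differ by at most twice that.
\end{proof}

\begin{lemma} \label{lemma:drift}
Let $\alpha > \alpha'$ and $\kappa := (\alpha - \alpha')/e$. Let $\theta^\alpha \in \Theta$ be a zero of $F$, define $V$ by (\ref{eq:V}), and put $u_\theta := \theta - \theta^\alpha + V(\theta) \geq 0$. Then for all $\theta \in \Theta$,
\[
    \|\theta - \theta^\alpha\| \leq K V(\theta) \qquad \text{and} \qquad F(\theta) \geq w_\theta \cdot \big( \kappa V(\theta) - \alpha u_\theta \big).
\]
In particular, $F(\theta)(h,a) \geq \kappa\, w_\theta(h,a) V(\theta)$ whenever $(h,a)$ attains the maximum in (\ref{eq:V}).
\end{lemma}

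\begin{proof}
At each history $h$, the entries of $u_\theta$ are nonnegative and, by centering, sum to $|\A_h| V(\theta)$. Hence $\|\theta - \theta^\alpha\| = \|u_\theta\| \leq K V(\theta)$.

Fix $h$, and write $\pi := \pi_\theta(\cdot | h)$, $\pi^* := \pi_{\theta^\alpha}(\cdot | h)$ and $u := u_\theta(h, \cdot)$. Since $u$ differs from $\log \pi - \log \pi^*$ by a constant,
\[
    \langle \pi - \pi^*, u \rangle = \sum_b \big( \pi(b) - \pi^*(b) \big) \big( \log \pi(b) - \log \pi^*(b) \big) \geq 0.
\]
By (\ref{eq:fixed point}) and Lemma \ref{lemma:lipschitz} we have $\|\theta^\alpha\| \leq \Delta/\alpha \leq 1$, so $\pi^* \geq 1/(e|\A_h|)$. Therefore
\[
    \langle \pi, u \rangle \geq \langle \pi^*, u \rangle \geq \frac{1}{e|\A_h|} \sum_b u(b) = \frac{V(\theta)}{e}.
\]
As $h$ was arbitrary, $\Adv_\theta u_\theta \leq u_\theta - V(\theta)/e$. Finally, $\Adv_\theta$ annihilates $Q_{\theta^\alpha} - \alpha\theta^\alpha$ and $V(\theta)$, both being constant at each history. With Lemma \ref{lemma:lipschitz} this gives
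\begin{align*}
    \Adv_\theta(Q_\theta - \alpha\theta) &= \Adv_\theta(Q_\theta - Q_{\theta^\alpha}) - \alpha \Adv_\theta u_\theta \\
    &\geq -LK V(\theta) - \alpha u_\theta + \frac{\alpha}{e} V(\theta) = \kappa V(\theta) - \alpha u_\theta.
\end{align*}
Multiply by $w_\theta$ and use (\ref{eq:field}). The last claim holds because $u_\theta(h,a) = 0$ at a maximizing pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Existence and uniqueness.} By Lemma \ref{lemma:lipschitz}, the map $\theta \mapsto \bar{Q}_\theta/\alpha$ is a contraction of $(\Theta, \|\cdot\|)$ with constant $L/\alpha < 1$. By Banach's theorem it has exactly one fixed point $\theta^\alpha$, which by (\ref{eq:fixed point}) is the only zero of $F$ in $\Theta$.

\medskip
\textit{Equivariance.} A symmetry $\phi$ permutes the histories and maps $\A_h$ onto $\A_{\phi h}$. Let it act on vectors by $(\phi v)(\phi h, \phi a) := v(h,a)$. This action commutes with centering, and $\pi_{\phi\theta} = \phi(\pi_\theta)$. By Definition \ref{def:symmetry}, the bijection $\tau \mapsto \phi\tau$ carries the trajectories through $(h,a)$ to those through $(\phi h, \phi a)$, preserves all rewards, and satisfies $p_{\phi\theta}(\phi\tau) = p_\theta(\tau)$. Thus $Q_{\phi\theta} = \phi Q_\theta$, and so $\phi\theta^\alpha$ is also a fixed point. Uniqueness gives $\phi\theta^\alpha = \theta^\alpha$, and hence $\phi(\pi_{\theta^\alpha}) = \pi_{\theta^\alpha}$.

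\medskip
\textit{Convergence.} Fix $M > V(\theta_0)$. The set $C := \{\theta \in \Theta : V(\theta) \leq M\}$ is compact by the first bound of Lemma \ref{lemma:drift}, so there is a $c > 0$ with $\kappa w_\theta > c$ for all $\theta \in C$. We claim that
\[
    V(\theta_x) < M e^{-cx}
\]
for as long as the solution exists. If not, let $x > 0$ be the first time at which equality holds, and let $(h,a)$ attain the maximum in $V(\theta_x)$. The function
\[
    g(y) := \theta^\alpha(h,a) - \theta_y(h,a) - M e^{-cy}
\]
is negative on $[0,x)$ and zero at $x$, so $g'(x) \geq 0$. But $\theta_x \in C$, so Lemma \ref{lemma:drift} gives
\[
    g'(x) = -F(\theta_x)(h,a) + c V(\theta_x) \leq \big( c - \kappa\, w_{\theta_x}(h,a) \big) V(\theta_x) < 0.
\]
This contradiction proves the claim. The solution thus stays in the compact set $C$, so it exists for all $x \geq 0$, and $\|\theta_x - \theta^\alpha\| \leq KM e^{-cx}$.
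\end{proof}

\section{Proof of Theorem \ref{thm:stochastic}} \label{appendix:stochastic}

\begin{proof}
The partial sums of $\sum_k \eta_k \xi_k$ form a martingale that is bounded in $L^2$, so they converge almost surely by the martingale convergence theorem. Fix an outcome for which they converge, and put $z_k := \theta_k + \sum_{j \geq k} \eta_j \xi_j \in \Theta$. Then
\[
    z_{k+1} = z_k + \eta_k F(\theta_k), \qquad z_k - \theta_k \to 0.
\]
Let $\varepsilon > 0$. The map $\theta \mapsto \kappa V(\theta) - \alpha u_\theta$ of Lemma \ref{lemma:drift} is globally Lipschitz. So for all large $k$ we have both $\alpha\eta_k \leq 1$ and
\[
    F(\theta_k) \geq w_{\theta_k} \cdot \big( \kappa (V(z_k) - \varepsilon) - \alpha u_{z_k} \big).
\]
Since $\theta^\alpha - z_k = V(z_k) - u_{z_k}$, it follows that
\[
    \theta^\alpha - z_{k+1} - \varepsilon \leq (1 - \kappa\eta_k w_{\theta_k}) \big( V(z_k) - \varepsilon \big) - (1 - \alpha\eta_k w_{\theta_k}) \cdot u_{z_k}.
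\]
Both coefficients are nonnegative, because $w_{\theta_k} \leq 1$ and $\kappa \leq \alpha$. We drop the last term and take the maximum over all entries. For $\delta_k := \max\{V(z_k) - \varepsilon, 0\}$ and all large $k$, this gives
\[
    \delta_{k+1} \leq \Big( 1 - \kappa\eta_k \min_{h,a} w_{\theta_k}(h,a) \Big) \delta_k.
\]
Hence $(\delta_k)$ is bounded. By the first bound of Lemma \ref{lemma:drift}, so is $(z_k)$, and therefore $(\theta_k)$. The weights $w_{\theta_k}$ are then bounded away from zero, and $\sum_k \eta_k = \infty$ forces $\delta_k \to 0$. As $\varepsilon$ was arbitrary, $V(z_k) \to 0$. Thus $z_k \to \theta^\alpha$, and so $\theta_k \to \theta^\alpha$.
\end{proof}

\end{document}
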